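# Finite-Sample Moments of Robust Estimators for Seemingly Unrelated Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** S- and MM-estimators for seemingly unrelated regression models are asymptotically normal and have a high breakdown point. It is shown that their finite-sample distribution nevertheless has polynomial tails, even for a fixed design and normal errors. Suppose that there are $m$ equations, that the pooled design has rank $q$, and that the estimator must give positive weight to $h$ observations. Then the estimated coefficient of a regressor that is specific to one equation has a finite moment of order $s$ if and only if $s<h-q-m+2$. The same formula holds for maximum likelihood, with $h$ equal to the sample size. This threshold is also the smallest number of bounded changes in another equation that can drive the estimate to infinity. For multivariate $t$ errors a second threshold appears, which is about $m$ times smaller than the breakdown point suggests. A simple safeguard removes both effects and preserves the asymptotic distribution.

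KEYWORDS: Breakdown point; Existence of moments; MM-estimator; Tail index

## 1. INTRODUCTION

Regression equations observed on the same units often have correlated errors, and a joint fit can then be more efficient than separate fits. The seemingly unrelated regression (SUR) model of Zellner (1962) describes this situation by $m\ge2$ blocks
$$y_j=X_j\beta_j+\varepsilon_j,\qquad j=1,\dots,m,$$
where $X_j$ is a fixed $n\times p_j$ matrix of rank $p_j$. Put $Y=(y_1,\dots,y_m)$, $\tilde X=(X_1,\dots,X_m)$ and $\mathcal B=\mathrm{bdiag}(\beta_1,\dots,\beta_m)$, so that $Y=\tilde X\mathcal B+\mathcal E$. The rows $e_1,\dots,e_n$ of $\mathcal E$ are independent with a common density $f$. For a block diagonal $B$ we write $E(B)=Y-\tilde XB$. The normal maximum likelihood estimator (MLE) minimizes the determinant $|E(B)^\top E(B)|$.

Because the MLE is sensitive to outliers, Bilodeau and Duchesne (2000) proposed S-estimators for this model. Peremans and Van Aelst (2018) added MM-estimators, together with bootstrap standard errors and tests. Existence, breakdown and asymptotic normality of S-estimators are treated in a wider class of models by Lopuhaä et al. (2023). Other robust SUR procedures are due to Saraceno et al. (2021) and Martín (2026).

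In their analysis of the Grunfeld data, Peremans and Van Aelst find that the covariance estimates are singular for the full system of ten firms. They keep three firms and report standard errors for the smaller system. One may ask whether an estimator so close to degeneracy has a variance at all. More generally, how many moments does a robust SUR estimator have?

Such questions have a long history for classical estimators. Kakwani (1967) showed that Zellner's two-step estimator is unbiased if its mean exists, and Don and Magnus (1980) gave sufficient conditions for iterated versions. Revankar (1974) computed exact variances for two nested equations, and Phillips (1985) derived the distribution of a two-step estimator. The result closest to ours is Sargan's theorem on full information maximum likelihood estimates of a reduced form (Sargan, 1988; see Phillips, 1983). For normal errors it gives finite moments up to order $n-q-m$, where $q$ is the rank of $\tilde X$. For robust estimators, He et al. (1990) showed that the tail behavior of single-equation estimators under heavy-tailed errors is essentially governed by their breakdown point. Zuo (2003) studied this connection for multivariate location. We know of no corresponding results for robust SUR estimators.

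We determine the exact moment threshold for the MLE, S-estimators and MM-estimators by one argument. For the MLE this extends Sargan's range and shows that it cannot be extended further. For the robust estimators it shows that each additional observation that may be rejected costs exactly one moment.

Section 2 introduces the estimators and the property that they share. Section 3 contains the main result, and Section 4 relates it to breakdown. Heavy-tailed errors are studied in Section 5 and a safeguarded estimator in Section 6. Section 7 returns to the Grunfeld data and Section 8 concludes. Proofs are in the Appendix.

## 2. ROBUST ESTIMATORS AND RESIDUAL VOLUMES

### 2.1 S- and MM-estimators

We use loss functions with maximum one that satisfy the following conditions.

- (C1) $\rho$ is even and twice continuously differentiable, and $\rho(0)=0$.
- (C2) For some $c_\rho>0$, $\psi=\rho'$ is positive on $(0,c_\rho)$ and $\rho=1$ on $[c_\rho,\infty)$.

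Let $\rho_1\le\rho_0$ be two such functions, for example two bisquare functions. For a positive definite $\Omega$, put $d_i^2(B,\Omega)=e_i(B)^\top\Omega^{-1}e_i(B)$, where $e_i(B)^\top$ is row $i$ of $E(B)$.

**Definition 1.** Let $0<\delta_0\le1/2$. The S-estimator $(\tilde{\mathcal B},\tilde\Sigma)$ minimizes $|\Omega|$ subject to $n^{-1}\sum_i\rho_0(d_i(B,\Omega))=\delta_0$. The MM-estimator minimizes $\sum_i\rho_1(d_i(B,\Omega))$ subject to $|\Omega|=|\tilde\Sigma|$.

Ties may be broken by any measurable rule. The constant $\delta_0$ is the asymptotic breakdown point. We define the *coverage* as
$$h=\lfloor n(1-\delta_0)\rfloor+1\ \text{ for S- and MM-estimators},\qquad h=n\ \text{ for the MLE}.$$
Our results are expressed in terms of
$$\nu=h-q-m+2\qquad\text{and}\qquad k=n-h+1. \tag{1}$$
For S- and MM-estimators, $k=\lceil n\delta_0\rceil$.

### 2.2 Volume estimators

Let $V_j$ be the column space of $X_j$. For a set $T$ of blocks let $V_T=\sum_{l\in T}V_l$, and let $V$ be the column space of $\tilde X$, so that $q=\dim V$. We always assume (D1) below, and state when the stronger condition (D2) is needed.

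- (D1) $h\ge q+m$ and, if $h<n$, any $h-1$ rows of $\tilde X$ have rank $q$.
- (D2) $h\ge q+m$ and any $q$ rows of $\tilde X$ have rank $q$.

The letter $H$ denotes a set of $h$ observations, and $A_H$ consists of the corresponding rows of a matrix $A$. Let $Z_H$ be the matrix of least squares residuals of $Y_H$ on $\tilde X_H$. We call $Y$ *regular* if every $Z_H$ has rank $m$. Almost every $Y$ is regular. Put
$$\operatorname{vol}(A)=|A^\top A|^{1/2},\qquad v(Y)=\inf_{B,H}\operatorname{vol}(E(B)_H).$$

**Definition 2.** An estimator $\hat{\mathcal B}$ is a *volume estimator* with coverage $h$ if there is a constant $K$ such that
$$\min_H\operatorname{vol}(E(\hat{\mathcal B})_H)\le K\,v(Y)\qquad\text{for all regular }Y.$$

**Lemma 1.** *The MLE, S-estimators and MM-estimators exist at every regular $Y$, and they are volume estimators with the coverage given above.*

The lemma adapts the comparison of S-estimators with covering ellipsoids used by Davies (1987) and Lopuhaä and Rousseeuw (1991). The SUR version of the least trimmed squares estimator of Agulló et al. (2008) is also a volume estimator, with $K=1$.

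## 3. MOMENTS UNDER LIGHT-TAILED ERRORS

Consider two conditions on the error density.

- (E1) $f$ is bounded away from zero on bounded sets.
- (E2) $f(u)\le C(1+\|u\|)^{-\alpha-m}$ for some $C$.

The errors are *light-tailed* if (E2) holds for every $\alpha>0$. Normal errors are light-tailed and satisfy (E1). A regressor is *private* if its column in $\tilde X$ is not a linear combination of the other columns.

**Theorem 1.** *Let $\hat\beta$ be a volume estimator.*

*(a) If the errors are light-tailed, then $\mathrm E\|\hat\beta-\beta\|^s<\infty$ for $0<s<\nu$.*

*(b) Assume (E1). Let $T$ be a set of at least two blocks with $j\in T$ and $V_j\not\subset V_{T\setminus\{j\}}$, and put $\nu_T=h-\dim V_T-|T|+2$. Then, for some $c>0$,*
$$\mathrm P(\|\hat\beta_j-\beta_j\|>t)\ge c\,t^{-\nu_T},\qquad t\ge1 .$$

*(c) If $V_j\subset V_l$ for all $l$, then $\|\hat\beta_j-\beta_j\|\le C\|\varepsilon_j\|$ almost surely, for a constant $C$.*

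If block $j$ has a private regressor, then $T$ can be the set of all blocks. For light-tailed errors satisfying (E1), parts (a) and (b) then give
$$\mathrm E\|\hat\beta_j-\beta_j\|^s<\infty\quad\Longleftrightarrow\quad s<h-q-m+2. \tag{2}$$
For normal errors we also obtain the exact order of the tail.

**Theorem 2.** *Let the errors be normal, and let $\Delta$ be the error of a volume estimator in the coefficient of a private regressor. There are constants $0<c<C$ such that*
$$c\,t^{-\nu}\le\mathrm P(|\Delta|>t)\le C\,t^{-\nu},\qquad t\ge1 .$$

These tails arise from samples without any large observation. Suppose that a combination $\sum_la_ly_l$ is close to an element of $V$ on $h$ observations. The estimator reproduces this relation, because doing so makes the determinant small. A private coefficient in block $j$ is then estimated by its coefficient in the relation, divided by $a_j$. An estimate of size $t$ results when $a_j$ is of order $1/t$ and the relation holds to within order $1/t$. These two events have probabilities of order $t^{-1}$ and $t^{-(\nu-1)}$.

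We note three consequences for normal errors.

First, (D1) implies $\nu\ge2$, so the mean always exists. The estimators are therefore exactly unbiased, provided that ties are broken so that $\hat\beta-\beta$ is an odd function of $\mathcal E$. The variance of a private coefficient is finite if and only if $h\ge q+m+1$.

Second, $k+\nu=n-q-m+3$ does not depend on the tuning. This is the exchange of one moment for each observation that may be rejected. The threshold does not depend on $\rho_1$ either, so raising the asymptotic efficiency of an MM-estimator restores no moments.

Third, taking $T=\{j,l\}$ shows that $\hat\beta_j$ has all moments if and only if $V_j\subset V_l$ for every $l$. This is also the condition under which least squares in block $j$ is uncorrelated with the residuals of all blocks, and hence best linear unbiased, for every error covariance matrix. Polynomial tails thus occur in exactly those blocks where generalized least squares can improve on least squares.

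## 4. BREAKDOWN BY BOUNDED CONTAMINATION

Breakdown is usually produced by observations that tend to infinity. In the SUR model it can also be produced by bounded changes that leave the affected block untouched. The number of changes needed equals the moment threshold.

**Theorem 3.** *Assume (D2) and let $\hat\beta$ be a volume estimator. For almost every $Y$ the following statements hold.*

*(a) $\hat\beta$ is bounded on every bounded set of regular response matrices that differ from $Y$ in at most $\nu-1$ rows.*

*(b) Let block $j$ have a private regressor and let $l\ne j$. There is a convergent sequence of regular response matrices, which differ from $Y$ in only $\nu$ entries of $y_l$, along which the estimated coefficient of this regressor tends to infinity in absolute value.*

## 5. MOMENTS UNDER HEAVY-TAILED ERRORS

Define the tail index of block $j$ by
$$\tau_j=\sup\{s\ge0:\ \mathrm E\|\hat\beta_j-\beta_j\|^s<\infty\}.$$
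Let the errors have a multivariate $t$ distribution with $\alpha$ degrees of freedom. The probability that $k$ errors exceed $t$ in norm is of order $t^{-\alpha k}$. The single-equation theory of He et al. (1990) therefore suggests that large errors limit the index to about $\alpha k$. The actual limit is
$$\mu=\frac{\alpha(k+m-1)}{m}+\frac{(m-1)(\alpha+m-1)}{2}. \tag{3}$$

**Theorem 4.** *Assume (D2), let every block contain an intercept, and let the errors be multivariate $t$ with $\alpha\ge1$ degrees of freedom. For S- and MM-estimators the following statements hold.*

*(a) $\min(\nu-1,\alpha k/m)\le\tau_j\le\mu$.*

*(b) There is a $k_0$, depending only on $\alpha$ and $m$, such that $\tau_j\ge\min(\nu-1,\mu)$ whenever $k\ge k_0$.*

*(c) If block $j$ has a private regressor, then $\tau_j\le\nu$. Equality holds if $\alpha\ge m-1$ and $\alpha k\ge m\nu$.*

For $k\ge k_0$ the index is thus exactly $\mu$ when $\mu\le\nu-1$. For a block with a private regressor it is then always within one of $\min(\nu,\mu)$. In that case, for fixed $m$ and $q$,
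$$\tau_j/n\longrightarrow\min(1-\delta_0,\ \alpha\delta_0/m).$$

Parts (a) and (b) include multivariate location, where each block has only an intercept. Even there the index falls short of $\alpha k$ by a factor that tends to $m$. The proof shows why: to avoid errors of size $R$ that point in $m$ different directions, the estimator will accept an error of size $R^m$ in a single direction.

## 6. A SAFEGUARDED ESTIMATOR

The loss of moments can be avoided by checking the joint fit in each block. Let $Q_j(b)$ be the $h_j$th smallest absolute entry of $y_j-X_jb$, where $h_j=\lceil(n+p_j)/2\rceil$. Its minimizer $\bar\beta_j$ is the least median of squares estimator of Rousseeuw (1984). Given a SUR estimator $\hat\beta$, define
$$\check\beta_j=\begin{cases}\hat\beta_j&\text{if }Q_j(\hat\beta_j)\le2Q_j(\bar\beta_j),\\ \bar\beta_j&\text{otherwise.}\end{cases}$$

**Theorem 5.** *(a) Suppose that any $p_j$ rows of $X_j$ are linearly independent. Then $\|\check\beta_j-\beta_j\|\le CQ_j(\beta_j)$, where $C$ depends only on $X_j$. Under (E2), $\check\beta_j$ has finite moments of all orders below $\alpha(\lfloor(n-p_j)/2\rfloor+1)$.*

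*(b) Let $n\to\infty$, with the rows of $X_j$ i.i.d. and independent of the errors. Suppose that the errors of block $j$ have a positive, symmetric and unimodal density and that $\hat\beta_j$ is consistent. Then $\mathrm P(\check\beta_j=\hat\beta_j)\to1$.*

The bound in (a) holds whatever the data in the other blocks. Under normal errors the safeguarded MM-estimator has all moments, and it keeps the limit distribution of the MM-estimator.

## 7. EXAMPLE: GRUNFELD DATA

The Grunfeld model has $n=20$, and each firm has an intercept and two regressors of its own. We take the regressors to be in general position. Then $q=2m+1$ for $m\le9$, and $\nu=h-3m+1$. Table 1 lists the thresholds.

| Estimator | $h$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ | $m\ge7$ |
|---|---|---|---|---|---|---|---|
| MLE | 20 | 15 | 12 | 9 | 6 | 3 | – |
| S or MM, 25% breakdown | 16 | 11 | 8 | 5 | 2 | – | – |
| S or MM, 50% breakdown | 11 | 6 | 3 | – | – | – | – |

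*Table 1: Order of the first infinite moment of the slope estimators under normal errors. A dash means that $h<q+m$.*

When $h<q+m$, the matrix $Z_H$ almost surely has a null vector without zero entries. Lemma 2(b) in the Appendix then gives $v(Y)=0$. This accounts for the singularity that Peremans and Van Aelst observed with ten firms.

Their system of three firms is the largest that can be fitted with a 50% breakdown point. Its MM-estimators of the slopes have a finite variance but no third absolute moment. By Theorem 3, for almost all responses, three bounded changes to the investments of Diamond Match can send a slope of General Electric to infinity.

Their simulation design also has $m=3$ and $q=7$. Conditionally on the regressors, the index is $5$ for $n=25$ and $43$ for $n=100$. By Theorem 4(c), these values hold for their $t_3$ errors as well as for normal errors.

## 8. CONCLUSION

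Estimators that minimize a residual determinant in the SUR model have polynomial tails under normal errors. For a block with a private regressor the index is $h-q-m+2$, and the same number describes breakdown by bounded contamination. Heavy-tailed errors impose the further limit (3). Both effects can be removed at no asymptotic cost.

Some questions remain. For blocks that fall under neither (2) nor Theorem 1(c), we have in general only bounds on the index. Theorem 4 leaves a gap of at most one for large $k$ and a private regressor, and wider gaps can remain in other cases. We have not estimated the constants in Theorem 2, which determine how often extreme estimates occur in practice. Finally, the results concern the estimators as defined, and need not apply to an algorithm that stops at an arbitrary local minimum.

## APPENDIX

Translating $Y$ by $\tilde X\mathcal B$ preserves Definition 2, so we take $\beta=0$ and $Y=\mathcal E$. Matrix norms are Frobenius norms. The positive constants $c$ and $C$ may change from line to line. We write $\hat E=E(\hat{\mathcal B})$ and $N=h-q$, so that $\nu=N-m+2$. The columns of the $n\times q$ matrix $U$ form a basis of $V$.

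When $H$ is fixed, vectors and the spaces $V_T$ are restricted to $H$ without a change of notation. By (D1) this restriction is injective on $V$. Let $M_H$ project $\mathbb R^h$ onto $V^\perp$, so that $M_HE(B)_H=Z_H$ for all $B$. Let $\lambda_1\le\dots\le\lambda_m$ be the singular values of $Z_H$. Unless specified otherwise, $a$ is a unit right singular vector for $\lambda_1$. We call $H$ *selected* if $\operatorname{vol}(\hat E_H)\le Kv(Y)$.

**Lemma 2.** *(a) Let $M$ be an orthogonal projection and let $ME$ have full column rank. Then $\operatorname{vol}(E)\ge\operatorname{vol}(ME)$, and for every vector $x$,*
$$\|Ex\|\le\|MEx\|\operatorname{vol}(E)/\operatorname{vol}(ME).$$

*(b) For every $H$ we have $v(Y)\le\|Y_H\|^m$ and $v(Y)\prod_l|a_l|\le C\|Y_H\|^{m-1}\lambda_1$.*

**Proof.** (a) Put $A=E^\top E$ and $W=E^\top ME$. All eigenvalues of $W^{-1}A$ are at least one, so the largest is at most their product. Hence $W\preceq A\preceq(|A|/|W|)W$.

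(b) The first bound follows by taking $B=0$. For the second we may assume that all $a_l\ne0$. Write $(I-M_H)Y_Ha=\sum_lw_l$ with $w_l\in V_l$ and $\|w_l\|\le C\|Y_H\|$. Consider the residual matrix on $H$ with columns $y_l-w_l/a_l$. After column $l$ is multiplied by $a_l$, all columns have norm at most $C\|Y_H\|$, and their sum is $Z_Ha$. Replace one column by this sum and apply Hadamard's inequality. ∎

**Proof of Lemma 1.** By Lemma 2(a), a bound on $\operatorname{vol}(E(B)_H)$ bounds $B$. Hence the MLE exists, and it satisfies Definition 2 with $K=1$.

Put $\kappa=n(1-\delta_0)$, so that $h-1\le\kappa<h$. Call $(B,\Omega)$ admissible for $\rho$ if
$$\sum_i\{1-\rho(d_i(B,\Omega))\}\ge\kappa. \tag{4}$$
Since $Y$ is regular and $m\ge2$, the matrix $E(B)$ has at most $h-2$ zero rows. Therefore (4) requires at least $h$ rows with $d_i<c_\rho$. Any set $H$ of $h$ such rows satisfies
$$Z_H^\top Z_H\preceq E(B)_H^\top E(B)_H\preceq hc_\rho^2\,\Omega. \tag{5}$$
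It follows that the admissible pairs with $|\Omega|\le C$ form a compact set.

Conversely, define $u_0>0$ by $h\{1-\rho_0(u_0)\}=\kappa$. For any $B$ and $H$, the matrix $\Omega=u_0^{-2}E(B)_H^\top E(B)_H$ gives $d_i\le u_0$ on $H$, so $(B,\Omega)$ is admissible for $\rho_0$. If $\Omega$ is scaled down to zero, the sum in (4) decreases continuously to at most $h-2$. It therefore equals $\kappa$ at some point. Hence the S-estimator exists and
$$|\tilde\Sigma|\le u_0^{-2m}v(Y)^2. \tag{6}$$
The S-estimate is admissible for $\rho_1\le\rho_0$. Thus the MM-estimator exists and is admissible for $\rho_1$. For both estimators, (5) and (6) show that any $h$ rows with $d_i<c_\rho$ form a selected set, for a suitable $K$. ∎

**Upper bounds on the estimator.** Define
$$\Phi_H=\frac{v(Y)}{\lambda_1\cdots\lambda_{m-1}} .$$
If $H$ is selected, Lemma 2(a) gives $\|\hat E_H\|\le C\Phi_H$. Therefore
$$\|\hat\beta\|\le C(\Phi_H+\|Y_J\|) \tag{7}$$
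for $J=H$. Under (D2), this also holds for every set $J$ of $q$ rows in $H$.

We use three facts to integrate $\Phi_H$.

(F1) Let $\mathrm P(R>r)=r^{-\alpha}$ for $r\ge1$, and let $g$ be an independent standard normal vector in $\mathbb R^d$. Integration over $r\ge1+\|u\|$ shows that the density of $Rg$ at $u$ is at least $c(1+\|u\|)^{-\alpha-d}$. For upper bounds under (E2) we may thus assume that $e_i=R_ig_i$. We call $R_i$ the scale of row $i$. Let $G$ have rows $g_i$, and let $\Xi$ be a sufficiently large fixed power of $1+\|G\|$. Since $\Xi$ has all moments, Hölder's inequality allows us to replace $\Phi_H$ by $\Phi_H/\Xi$ when proving that all moments below a given order are finite.

(F2) Let $R_{[1]}\ge\dots\ge R_{[n]}$ be the ordered scales and put $R_{[n+1]}=1$. The ratios $R_{[i]}/R_{[i+1]}$ are independent Pareto variables with indices $\alpha i$. Hence $\mathrm E\prod_iR_{[i]}^{\gamma_i}<\infty$ if $\gamma_1+\dots+\gamma_i<\alpha i$ for all $i$.

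(F3) The singular values of a standard normal $N\times m$ matrix have density proportional to $\prod_i\lambda_i^{N-m}e^{-\lambda_i^2/2}\prod_{i<l}(\lambda_l^2-\lambda_i^2)$ (Muirhead, 1982, Section 3.2). This is at most $\prod_i\lambda_i^{\nu+2i-4}e^{-\lambda_i^2/2}$.

**Lemma 3.** *Under (E2), $\mathrm E\Phi_H^s<\infty$ for $0<s<\min(\nu-1,\alpha k/m)$. If $\alpha\ge m-1$, this holds for $0<s<\min(\nu,\alpha k/m)$.*

**Proof.** The $h$ rows with the smallest scales give $v(Y)\le(R_{[k]}\|G\|)^m$. Write $s=s_1+s_2$. Use this bound with exponent $s_2$, and the second bound of Lemma 2(b) with exponent $s_1$. This gives
$$(\Phi_H/\Xi)^s\le C\,R_{[1]}^{(m-1)s_1}R_{[k]}^{ms_2}\,\prod_l|a_l|^{-s_1}\;\lambda_1^{-s_2}(\lambda_2\cdots\lambda_{m-1})^{-s}.$$

Condition on the scales. The law of $Z_H$ is invariant under right multiplication by orthogonal matrices. Up to sign, $a$ is therefore uniform on the sphere and independent of the singular values. Its factor is integrable for $s_1<1$.

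The columns of $Z_H$ are i.i.d. centered normal vectors in $V^\perp$, with covariance at least the identity. The singular values of $Z_H$ are thus bounded below by those of a standard normal $N\times m$ matrix. By (F3), their factor has a bounded conditional expectation if $s_2<\nu-1$ and $s<\nu+1$.

By (F2), the scale factor is integrable if $(m-1)s_1<\alpha$ and $ms<\alpha k$. Take $s_1=0$ for the first assertion and $s_1=s/\nu$ for the second. ∎

**Lower bounds on the estimator.** Relabel the blocks so that $j=1$ and $2\in T$. A subscript $-2$ indicates that the second column is deleted. Fix $H$, and a unit vector $\phi\in V_T\subset\mathbb R^h$ that is orthogonal to $V_{T\setminus\{1\}}$. We call $(Y^\circ,a^\circ)$ a *pole* if

- $a^\circ$ has support $T\setminus\{1\}$ and $a_2^\circ=1$;
- $Y_H^\circ a^\circ\in V_T$ and $\phi^\top Y^\circ_Ha^\circ\ne0$;
- $Z^\circ_{H,-2}$ has rank $m-1$, and $Z^\circ_{H'}$ has rank $m$ for all $H'\ne H$.

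A pole always exists. Let $a^\circ$ be the indicator vector of $T\setminus\{1\}$, and extend $\phi$ to $\bar\phi\in V_T\subset\mathbb R^n$. If $h<n$, then by (D1) the restriction of $V$ to a set $H'$ contains no coordinate vector. A generic $u\in\mathbb R^n$ that vanishes on $H$ thus has $u_{H'}$ outside this restriction for all $H'\ne H$. Choose $Y^\circ_{-2}$ generically and define $y_2^\circ$ by $Y^\circ a^\circ=\bar\phi+u$. The rank conditions hold because $h\ge q+m$.

**Lemma 4.** *Let $(Y^\circ,a^\circ)$ be a pole and let $\theta>0$. There are $\eta,c>0$ with the following property. Suppose that $\|Y-Y^\circ\|+\|a-a^\circ\|\le\eta$, that $a$ has support $T$ with $a_2=1$, and that $Y_Ha=w+\xi$, where*
$$w\in V_T,\qquad0<\|\xi\|\le\eta|a_1|,\qquad\operatorname{dist}(\xi,\,V+\operatorname{span}Y_{H,-2})\ge\theta\|\xi\| .$$
*Then $Y$ is regular and $|\phi^\top X_{1,H}\hat\beta_1|\ge c/|a_1|$.*

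**Proof.** The constants below do not depend on $\eta$, once it is small. By continuity, $\operatorname{vol}(Z_{H'})\ge c$ for $H'\ne H$, and the smallest singular value of $Z_{H,-2}$ is at least $c$. From now on we omit the subscript $H$. Replacing the second column of $Z$ by $Za=M\xi$ gives $\operatorname{vol}(Z)\ge c\|\xi\|$. Hence $Y$ is regular.

Write $w=\sum_{l\in T}w_l$ with bounded $w_l\in V_l$. Let $E$ have columns $y_l-w_l/a_l$ for $l\in T$ and $y_l$ otherwise. Then $Ea=\xi$, the first column of $E$ is $O(1/|a_1|)$, and its other columns are bounded. Thus
$$v(Y)\le\operatorname{vol}(E)\le C\|\xi\|/|a_1|\le C\eta .$$
For small $\eta$, only $H$ can be selected. Lemma 2(a) now gives $\|\hat E\|\le C/|a_1|$.

Let $\gamma$ be the least squares coefficient of $M\xi$ on $Z_{-2}$, so that $\|\gamma\|\le C\|\xi\|$. The vector $x=\hat Ea-\hat E_{-2}\gamma$ is orthogonal to the columns of $Z_{-2}$. Replace the second column of $\hat E$ by $x$, which preserves the volume. Then project all columns onto the orthogonal sum $\operatorname{span}\phi\oplus\operatorname{span}Z_{-2}$. The resulting matrix is block triangular, so
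$$|\phi^\top x|\operatorname{vol}(Z_{-2})\le\operatorname{vol}(\hat E)\le C\eta .$$
Consequently $|\phi^\top\hat Ea|\le|\phi^\top x|+\|\hat E\|\|\gamma\|\le C\eta$. On the other hand,
$$\phi^\top\hat Ea=\phi^\top Ya-a_1\phi^\top X_1\hat\beta_1,$$
and $\phi^\top Ya$ is close to the nonzero number $\phi^\top Y^\circ a^\circ$. The assertion follows for small $\eta$. ∎

**Proof of Theorem 1.** (a) Apply (7) with $J=H$ and Lemma 3 with a large $\alpha$, and sum over $H$.

(b) Take a pole, and let $\eta$ be given by Lemma 4 for $\theta=1/2$. Fix $Y_{-2}$, and the entries of $y_2$ outside $H$, in small neighborhoods of their values at the pole. Let $\mathcal N$ be the orthogonal complement in $\mathbb R^h$ of $V_T+\operatorname{span}\{y_l:l\in T\setminus\{2\}\}$. It has dimension $\nu_T-1$. The formula
$$y_{2,H}=w-\sum_{l\in T\setminus\{2\}}a_l\,y_{l,H}+\xi,\qquad w\in V_T,\quad\xi\in\mathcal N,$$
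defines linear coordinates on $\mathbb R^h$ with Jacobian bounded away from zero.

Let $w$ range over a small ball around $\phi$, and the $a_l$ with $l\in T\setminus\{1,2\}$ over a small interval around one. Let $a_1\in[1/t,2/t]$ and $0<\|\xi\|\le\eta/t$. The space $V+\operatorname{span}Y_{H,-2}$ has dimension $q+m-1<h$ and contains $\mathcal N^\perp$. Some unit vector of $\mathcal N$ is therefore orthogonal to it. Restrict $\xi$ to make an angle of at most $\pi/3$ with this vector.

These values of $y_{2,H}$ have measure at least $c\,t^{-1}t^{-(\nu_T-1)}$, and for large $t$ they satisfy the conditions of Lemma 4. By (E1) and Fubini's theorem,
$$\mathrm P(|\phi^\top X_{1,H}\hat\beta_1|\ge ct)\ge c\,t^{-\nu_T}\qquad\text{for large }t. \tag{8}$$
This proves (b).

(c) Let $H$ be selected and let $M$ project $\mathbb R^h$ onto $V_j^\perp$. Since $V_j\subset V_l$ for all $l$, the matrix $M\hat E_H$ is again a residual matrix on $H$. Its volume is thus at least $v(Y)$. By Lemma 2(a), column $j$ of $\hat E_H$ has norm at most $K\|M\varepsilon_{j,H}\|$. Hence $\|X_{j,H}\hat\beta_j\|\le(K+1)\|\varepsilon_j\|$. ∎

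**Proof of Theorem 2.** Let the private regressor belong to block $j$. Given $H$, let $\phi\in V$ be a unit vector orthogonal to all other columns of $\tilde X_H$. Then $\phi^\top X_{j,H}\hat\beta_j$ is a fixed nonzero multiple of $\Delta$, so (8) gives the lower bound.

For the upper bound, let $H$ be selected. Lemma 2 gives $\|\hat E_Ha\|\le K\|Y_H\|^m/(\lambda_2\cdots\lambda_m)$. Moreover, $\phi^\top\hat E_Ha=\phi^\top Y_Ha-a_j\phi^\top X_{j,H}\hat\beta_j$. Together with (7), this yields
$$|\Delta|\le\frac{\Lambda}{\max(|a_j|,\lambda_1)},\qquad\Lambda=\frac{C(1+\|Y_H-Z_H\|+\lambda_m)^{m+1}}{\lambda_2\cdots\lambda_m}.$$
The error density is bounded by a multiple of a spherical normal density. Under the latter, $a$, the singular values and $Y_H-Z_H$ are independent, and $\mathrm P(|a_j|\le x)\le Cx$. By (F3), integration over $|a_j|\le\Lambda/t$ and $\lambda_1\le\Lambda/t$ contributes at most $C(\Lambda/t)^\nu$. For $i\ge2$ the power of $\lambda_i$ in (F3) is at least $\nu$, so the remaining integral of $\Lambda^\nu$ is finite. Summing over $H$ completes the proof. ∎

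**Proof of Theorem 3.** (a) For a set $J$ of $q+m-1$ rows, let $Z_J$ be the residuals of $Y_J$ on $\tilde X_J$. For almost every $Y$, each $Z_J$ has rank $m-1$ and its null vector has no zero entry.

After at most $\nu-1$ rows are changed, every $H$ contains an unchanged set $J$ of this size. The new $Z_H$ satisfies $\|Z_Hx\|\ge\|Z_Jx\|$ for all $x$. Therefore $\lambda_2\ge c$ and
$$\lambda_1+\prod_l|a_l|\ \ge\ \min_{\|x\|=1}\Big(\|Z_Jx\|+\prod_l|x_l|\Big)>0 .$$
By Lemma 2(b), $\Phi_H$ is bounded on bounded sets of such data. Now apply (7).

(b) Take $j=1$ and $l=2$, let $T$ contain all blocks, and choose $\phi$ as in the proof of Theorem 2. Split $H$ into a set $J$ of $q+m-2$ rows and a set $I$ of $\nu$ rows. For almost every $Y$, the square matrix $(U,y_3,\dots,y_m)_J$ is invertible. Given $a_1=x$ and $a_2=1$, there are then unique $a_3,\dots,a_m$ and $w\in V$, affine in $x$, with $Y_Ja=w_J$. Change $y_2$ on $I$ so that this equality holds on all of $H$. Call the result $(Y(x),a(x))$.

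The pair $(Y(0),a(0))$ is a pole if finitely many rational functions of $Y$ are nonzero. The pole constructed before Lemma 4 can be chosen with $(U,y_3^\circ,\dots,y_m^\circ)_J$ invertible, and the present construction leaves it unchanged. None of these functions is therefore identically zero. Hence $(Y(0),a(0))$ is a pole for almost every $Y$.

Now add $x^2$ to the second column of $Y(x)$ in one row of $I$. Then $\xi$ is $x^2$ times a coordinate vector. For almost every $Y$, any $q+m-1$ rows of $(U,Y_{-2})$ are linearly independent, so this vector is not in $V+\operatorname{span}Y_{H,-2}$. Lemma 4 applies for small $x\ne0$ with a fixed $\theta$. The estimated coefficient is at least $c/|x|$ in absolute value, while the data converge as $x\to0$. ∎

The next lemma sharpens Lemma 3 by exchanging the large rows of $H$ one at a time.

**Lemma 5.** *Assume (D2) and (E2). There is a $k_0(\alpha,m)$ such that $\mathrm E\Phi_H^s<\infty$ for $k\ge k_0$ and $0<s<\min(\nu-1,\mu)$.*

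**Proof.** By Lemma 3 we may assume $s\ge\alpha k/m$. We use the representation in (F1).

*Reduction.* Let $J$ consist of the $q$ rows of $H$ with the smallest scales, and let $t_0$ be the largest of these scales. The $N\times m$ matrix $\bar Z=Y_{H\setminus J}-U_{H\setminus J}U_J^{-1}Y_J$ is the image of $Y_H$ under a linear map with kernel $V$. Its singular values are therefore within constant factors of those of $Z_H$. Its row $i$ has norm at most $CR_i\|G\|$.

It suffices to work on the event that a specified row $z$ of $\bar Z$ is the longest. Let $t_1$ be its scale, and let $t_2\ge\dots\ge t_N$ be the scales of the other rows. Let the $(N-1)\times(m-1)$ matrix $F$ contain their components orthogonal to $z$. Since $\operatorname{vol}(\bar Z)\ge\|z\|\operatorname{vol}(F)$, we have $\Phi_H\le Cv(Y)/\operatorname{vol}(F)$.

*Exchanging rows.* Set aside the $m$ rows with scales $t_1,\dots,t_m$. Let $R_i'$ be the $(h-m+i)$th smallest of the other $n-m$ scales, for $i=1,\dots,m$. It is also their $(k-i)$th largest. The $i$th smallest scale outside $H$ is at most $R'_i$. We claim that
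$$v(Y)\le C\,\Xi\,R_1'\cdots R_i'\;t_{i+1}\{t_0(1+\|F\|)\}^{m-1}\quad(0\le i<m),\qquad v(Y)\le C\,\Xi\,R_1'\cdots R_m' . \tag{9}$$
For the last bound, take $B=0$ and the $h$ rows of smallest scale among those not set aside.

For the other bounds, take $B=0$ and replace the rows of $H$ with scales $t_1,\dots,t_i$ by the $i$ rows of smallest scale outside $H$. Apply the row operations defining $\bar Z$ to the retained rows, and use an orthonormal basis that starts with $z/\|z\|$. A term in the expansion of an $m\times m$ minor contains at most one entry of each new row. From the retained rows it contains at most one first coordinate and at most $m-1$ other coordinates. These are bounded by $Ct_{i+1}\|G\|$ and $\|F\|+t_0\|G\|$, respectively. The Cauchy–Binet formula gives (9).

Put $b=\alpha+m-1$ and
$$(\theta_0,\dots,\theta_m)=\frac s\mu\Big(\alpha,\ b,\dots,b,\ \frac{\alpha(k-1)}m-\frac{(m-1)b}2\Big).$$
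Then $\sum_i\theta_i=s$ and $\sum_ii\theta_i<\alpha(k-1)$. Let $A=m(m-1)b$ and $L=m-1+\lceil mb\rceil$. Choose $k_0>m$ so large that $\theta_m\ge\alpha$ and $s\ge A+L(m-1)+1$. Since $s<\nu-1$, this implies $L\le N-1$. Multiplying the bounds (9) with exponents $\theta_i$ gives
$$(\Phi_H/\Xi)^s\le C\prod_{i=1}^m\Big\{t_i^{\theta_{i-1}}(R_i')^{\theta_i+\dots+\theta_m}\Big\}\;t_0^A\,\frac{(1+\|F\|)^A}{\operatorname{vol}(F)^s}. \tag{10}$$

*Integration.* We integrate the right side of (10) without requiring that $z$ be the longest row. Given the scales, $Y_J$ and $z$, the entries of $F$ are independent and normal. Their standard deviations are $t_2,\dots,t_N$ in the successive rows.

Put $\Psi=|I+F^\top F|/|F^\top F|$. Then $\mathrm E\Psi^{s/2}$ is bounded uniformly over all matrices of this size with independent normal entries of variance at least one. Indeed, expand the numerator in principal minors. Each term of $\Psi$ is then a product of inverse squared distances from a column to the span of the preceding columns, in a suitable order. Given those columns, such a distance is the norm of a normal vector with covariance at least the identity and dimension at least $N-m+1=\nu-1>s$. Its moment of order $-s$ is therefore bounded.

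Let $F_1$ consist of the first $L$ rows of $F$. Since $|I+F^\top F|\ge1+\|F\|^2$, the fraction in (10) is at most
$$C\,\Psi^{s/2}(1+\|F_1\|)^{-L(m-1)-1}.$$
By (F1), the last factor is bounded by a multiple of the density of a normal scale mixture with scales at least one. The conditional density of $F_1$ is at most
$$\prod_{i=2}^{L+1}t_i^{-(m-1)}\le t_0^{-A}\prod_{i=2}^mt_i^{-(m-1)} .$$
The conditional expectation of the right side of (10) is thus at most
$$C\,t_1^{\theta_0}\prod_{i=2}^mt_i^{\theta_{i-1}-(m-1)}\prod_{i=1}^m(R_i')^{\theta_i+\dots+\theta_m}.$$
Sum over the possible indices of the $m$ rows set aside, and drop the ordering constraints. The $t_i$ are then independent of each other and of the $R'_i$, and their exponents are less than $\alpha$. The last product is integrable by (F2), because for $1\le i\le m$,
$$\sum_{l\ge i}(l-i+1)\theta_l\le\sum_ll\theta_l-(i-1)\theta_m<\alpha(k-i).\qquad∎$$

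**Proof of Theorem 4.** In (7), let $J$ consist of the $q$ shortest rows of $Y_H$. Then $\mathrm P(\|Y_J\|>t)\le Ct^{-\alpha(N+1)}$, and $\alpha(N+1)>\nu$. All lower bounds on $\tau_j$ now follow from Lemmas 3 and 5. Theorem 1(b) gives $\tau_j\le\nu$ in (c). It remains to prove $\tau_j\le\mu$.

*Construction.* Let $H=\{1,\dots,h\}$ and let $R$ be large. Require that all coordinates of $e_1/\|e_1\|$ exceed $1/(2\sqrt m)$ in absolute value. In an orthonormal basis that starts with this direction, consider the errors
$$e_i=\begin{cases}(R^mu_{11},0,\dots,0)&i=1,\\(R^{m+1-i}u_{i1},u_{i2},\dots,u_{im})&2\le i\le m,\\(u_{i1},\dots,u_{im})&m<i\le h,\\R\,(u_{i1},\dots,u_{im})&i>h.\end{cases}$$
Let $u$ range over a fixed compact box with nonempty interior and $u_{11}>0$. Since $f(x)\ge c(1+\|x\|)^{-\alpha-m}$, this event has probability at least
$$c\,R^{-m\alpha}\,R^{-(\alpha+m-1)m(m-1)/2}\,R^{-\alpha(k-1)}=c\,R^{-m\mu}. \tag{11}$$

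*Only $H$ is selected.* Up to a constant factor, $\operatorname{vol}(Z_{H'})^2$ is the sum of the squared maximal minors of $(U,Y)_{H'}$. It is a polynomial in $R$ and $u$. Assign the $m$ error columns to distinct rows of $H'$, using row 1 for the first column only. By (D2), the resulting monomial has a nonzero coefficient in some minor.

Suppose that $1\notin H'$ and that $H'$ has $r$ rows outside $H$. If $r\ge m$, assigning all columns to such rows gives degree $m$ in $R$. If $r<m$, then $H'$ contains a row $i$ with $2\le i\le r+1$. Assign the first column to this row and $r$ further columns to the rows outside $H$. This again gives degree at least $m$. If instead $1\in H'\ne H$, then row 1 and one row outside $H$ give degree at least $m+1$.

First choose the box for all variables except $u_{11}$ so that the leading coefficients in $R$ do not vanish on it for the sets with $1\notin H'$. Then, for large $R$,
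$$\operatorname{vol}(Z_{H'})\ge cR^m\quad(1\notin H'),\qquad v(Y)\le\operatorname{vol}(Y_H)\le C(u_{11}R^m+R^{m-1}),$$
with constants that do not depend on $u_{11}$. Take $u_{11}$ so small that $KCu_{11}<c/2$. Then shrink the box so that the leading coefficients for the sets containing row 1 do not vanish either. For large $R$ the data are regular, and $H$ is the only selected set. By the proof of Lemma 1, $H$ consists of exactly the rows with $d_i<c_\rho$, where $\rho$ is the loss of the estimator considered.

*The estimate is of order $R^m$.* Suppose that $\hat\beta_j=o(R^m)$ along a sequence of such data with $R\to\infty$. The residuals then satisfy $|\hat e_{1j}|\asymp R^m$ and $\hat e_{ij}=o(R^m)$ for $2\le i\le h$. The weights $\omega_i=\psi(d_i)/d_i$ are bounded and vanish outside $H$. Let $\hat\Sigma=(\hat\sigma_{jl})$ be the scatter estimate. Since all blocks have an intercept, the first-order conditions (Peremans and Van Aelst, 2018, Section 2) give
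$$\sum_i\omega_i\hat e_{ij}=0,\qquad\hat\sigma_{jj}\sum_i\psi(d_i)d_i=m\sum_i\omega_i\hat e_{ij}^2 .$$
The first equation implies $\omega_1\to0$, so the right side of the second is $o(R^{2m})$. But $d_1<c_\rho$ implies $\hat\sigma_{jj}\ge cR^{2m}$. Hence $\sum_i\psi(d_i)d_i\to0$.

Along a subsequence, each $d_i$ with $i\in H$ therefore tends to $0$ or to $c_\rho$. By (4), at most one of them tends to $c_\rho$. Since $m\ge2$, it follows that $\operatorname{vol}(\hat E_H)^2/|\hat\Sigma|\to0$. This contradicts (6), because $\operatorname{vol}(\hat E_H)\ge v(Y)$.

Thus $\|\hat\beta_j\|\ge cR^m$ on our event for large $R$, and (11) gives $\tau_j\le\mu$. ∎

**Proof of Theorem 5.** (a) By construction, $Q_j(\check\beta_j)\le2Q_j(\beta_j)$. Two sets of $h_j$ rows have at least $p_j$ rows in common. Hence there are $p_j$ rows on which the entries of $X_j(\check\beta_j-\beta_j)$ are at most $3Q_j(\beta_j)$ in absolute value. This gives the bound. The event $Q_j(\beta_j)>t$ requires $\lfloor(n-p_j)/2\rfloor+1$ errors to exceed $t$ in absolute value. These errors are independent, and each does so with probability at most $Ct^{-\alpha}$.

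(b) Let $x_0$ be the median of $|\varepsilon_{1j}|$. Slabs form a Vapnik–Chervonenkis class, so the fraction of residuals at $b$ that lie in $[-x,x]$ converges to its expectation, uniformly in $b$ and $x$. For $x=3x_0/4$, symmetry and unimodality bound this expectation by $\mathrm P(|\varepsilon_{1j}|\le3x_0/4)<1/2$ for every $b$. For $x=3x_0/2$, it tends to a limit above $1/2$ as $b\to\beta_j$. Since $h_j/n\to1/2$, we have $Q_j(\hat\beta_j)\le3x_0/2\le2Q_j(\bar\beta_j)$ with probability tending to one. ∎

## REFERENCES

Agulló, J., Croux, C., and Van Aelst, S. (2008). The multivariate least-trimmed squares estimator. *Journal of Multivariate Analysis*, 99:311–338.

Bilodeau, M. and Duchesne, P. (2000). Robust estimation of the SUR model. *Canadian Journal of Statistics*, 28:277–288.

Davies, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Annals of Statistics*, 15:1269–1292.

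Don, F. J. H. and Magnus, J. R. (1980). On the unbiasedness of iterated GLS estimators. *Communications in Statistics: Theory and Methods*, 9:519–527.

He, X., Jurečková, J., Koenker, R., and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica*, 58:1195–1214.

Kakwani, N. C. (1967). The unbiasedness of Zellner's seemingly unrelated regression equations estimators. *Journal of the American Statistical Association*, 62:141–142.

Lopuhaä, H. P., Gares, V., and Ruiz-Gazen, A. (2023). S-estimation in linear models with structured covariance matrices. *Annals of Statistics*, 51. arXiv:2208.01939.

Lopuhaä, H. P. and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics*, 19:229–248.

Martín, N. (2026). Robust Rao's score tests for the correlation of the errors in seemingly unrelated regressions. arXiv:2612.17820.

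Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Peremans, K. and Van Aelst, S. (2018). Robust inference for seemingly unrelated regression models. arXiv:1801.04716.

Phillips, P. C. B. (1983). Exact small sample theory in the simultaneous equations model. In *Handbook of Econometrics*, volume 1. North-Holland.

Phillips, P. C. B. (1985). The exact distribution of the SUR estimator. *Econometrica*, 53:745–756.

Revankar, N. S. (1974). Some finite sample results in the context of two seemingly unrelated regression equations. *Journal of the American Statistical Association*, 69:187–190.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880.

Saraceno, G., Alqallaf, F., and Agostinelli, C. (2021). A robust seemingly unrelated regressions for row-wise and cell-wise contamination. arXiv:2107.00975.

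Sargan, J. D. (1988). The existence of the moments of estimated reduced form coefficients. In *Contributions to Econometrics*, volume 2. Cambridge University Press.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, 57:348–368.

Zuo, Y. (2003). Finite sample tail behavior of multivariate location estimators. *Journal of Multivariate Analysis*, 85:91–105.
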